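# LINEAR TRANSFORMERS NEED $d^{1/L}$ HEADS TO USE A VARIANCE DESCRIPTOR IN-CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prompt for in-context learning (ICL) often describes the task before showing examples. Huang & Ge (2025) proved that if the description is the mean of the inputs in linear regression, one head of linear attention can subtract it and reach zero loss in the large-sample limit. We ask what it takes to use the $d$ variances instead. We consider linear Transformers with $L$ layers and $H$ heads, and allow the descriptor to be any function of the input covariance, written on $m$ tokens of unlimited width. For every $L\ge2$, the number of heads needed to drive the loss to zero is $\lceil(d/m)^{1/L}\rceil$ up to an absolute constant factor. The same number suffices for a full covariance matrix. In particular, a single-head Transformer with one descriptor token needs $\Theta(\log d)$ layers. We also determine what a descriptor is worth below this threshold. For a Gaussian ensemble of covariances, fixed depth, $H\ge 2$ and norms up to $e^d$, the best descriptor removes a $\Theta(mH^L/d)$ fraction of the loss, up to a term that vanishes with $d$.

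## 1 INTRODUCTION

Language models can solve a new task from a few examples placed in the prompt (Brown et al., 2020). The examples are usually preceded by a *task descriptor*, which often says something about the inputs that follow. In Figure 1, the descriptor gives the scale of each coordinate.

```
Inputs are lengths in millimetres and masses in tonnes:
(120, 0.3) => 4.2
(450, 0.1) => 5.5
(300, 0.2) =>
```

Figure 1: A prompt whose descriptor specifies the scales of the inputs.

Huang & Ge (2025) studied descriptors in the linear regression model of ICL (Garg et al., 2022). In their tasks the inputs are drawn from $\mathcal N(\mu,\Lambda)$, where $\Lambda$ is fixed and the mean $\mu$ varies and is given as the descriptor. They showed that a trained layer of linear self-attention (LSA) "standardizes" its keys by subtracting $\mu$. With infinitely many examples, its loss is then zero.

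Standardizing data normally has a second step, which is to rescale each coordinate. The $d$ variances take no more room in a prompt than the $d$ means, and one preconditioned gradient step turns them into an exact prediction. Can a Transformer use them just as easily? We show that it cannot, however they are encoded, and we determine how large it has to be.

### 1.1 Our Results

We consider tasks with centered inputs whose covariance $\Lambda$ varies, in the large-sample limit. The descriptor is an arbitrary function of $\Lambda$ occupying $m$ tokens, and the embedding dimension is unrestricted. So the prompt can hold any amount of information about $\Lambda$, in any preprocessed form. What limits the Transformer is how much of it attention can apply to the data. For $L$ layers with $H$ heads each, this is measured by $mH^L$.

We first locate the threshold for zero loss (Theorem 3.1). If $d\le mH(H+1)^{L-1}$, a suitable descriptor gives exact predictions for every covariance. If $d>2m(6H+3)^L$, the loss is bounded away from zero even for diagonal covariances. This lower bound assumes nothing about width, norms or precision. Together, the two bounds determine the required number of heads up to an absolute constant factor, simultaneously for all $d$, $m$ and $L\ge2$.

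We then study smaller Transformers of fixed depth (Theorem 4.1). Without a descriptor, one head can apply the best polynomial preconditioner of a certain degree. For a Gaussian ensemble of covariances, we prove that no descriptor improves on this asymptotically when $mH^L=o(d)$. More precisely, for $H\ge2$ the best improvement has order $\min\{1,mH^L/d\}$. For independent variances we prove a non-asymptotic version that loses at most a logarithm when norms are polynomial.

Both lower bounds come from one structural fact (Lemma 3.3). A descriptor can change the preconditioner implemented by the network in only two ways: it can reweight a short list of fixed matrix polynomials, and it can add a matrix of low rank.

### 1.2 Related Works

**Task descriptors** The closest work is Huang & Ge (2025). Their theorems concern a mean descriptor and one layer, and they list deeper networks, prefix embeddings and other descriptors as open directions. Chang et al. (2025) analyzed task-specific prompts for one layer of linear attention. Nguyen et al. (2026) modeled a description as a prior on the regression vector and measured its statistical value. Our descriptors say nothing about the regression vector, so their value is purely computational. Dong et al. (2025) argued that a task vector in a zero-shot prompt realizes only rank-one maps. Our construction shows that, when examples are present, each layer can multiply the rank of a descriptor's effect. Petrov et al. (2024) and Meyer et al. (2025) proved other limitations of prompting.

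**In-context regression with varying covariance** One LSA layer implements a preconditioned gradient step (Von Oswald et al., 2023; Ahn et al., 2023), and Zhang et al. (2024) showed that the trained layer is inconsistent when the variances are random. Gatmiry et al. (2024) proved that $\Omega(\log\kappa)$ layers are needed for eigenvalues in $[1,\kappa]$. Their argument rescales one instance by a scalar. A descriptor undoes such a rescaling in two layers (Section 3.2), so that argument does not extend to our setting. Gai et al. (2026) showed that Gram polynomials of degree $D$ need exactly $\lceil\log_3(2D+1)\rceil$ layers when heads are unlimited, without claiming optimal head counts. Degree bounds alone give no obstruction here, since the descriptor may contain $\Lambda^{-1}$.

**Other lower bounds and techniques** Communication arguments bound a product of heads, width and precision (Sanford et al., 2023). Rajaraman et al. (2026) obtained head bounds that are independent of width and precision, for Boolean functions and one layer. The observation that heads compose into exponentially many paths appears in Elhage et al. (2021). Our Lemma 3.4 is in the spirit of matrix rigidity (Valiant, 1977) and of lower bounds with preprocessing (Winograd, 1970). The Cauchy–Schwarz argument over boxes in Section 4 comes from Babai et al. (1992) and Gowers (2001).

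## 2 PRELIMINARIES

We define the tasks in Section 2.1 and the model in Section 2.2. Section 2.3 describes what can be done without a descriptor.

**Notations** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. A *matrix polynomial* is a $d\times d$ matrix whose entries are polynomials in the entries of $\Lambda$. Its degree is the largest total degree of an entry. Scalar functions act on symmetric matrices through their eigenvalues. Throughout,

$$D=\frac{3^L-1}{2},\qquad N=\frac{(2H+1)^L-1}{2},\qquad R=(m+3)N.\tag{1}$$

### 2.1 Covariance-varying Linear Regression

A task consists of a random positive definite matrix $\Lambda$ and an independent vector $w\sim\mathcal N(0,I_d)$. The inputs $x_1,\dots,x_n,x_{\rm query}$ are independent draws from $\mathcal N(0,\Lambda)$, and $y_i=w^\top x_i$.

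**Embedding matrix.** Tokens lie in $\mathbb R^{d_E}$ for an arbitrary $d_E>d$. Let $J_0\in\mathbb R^{d_E\times d}$ place a vector in the first $d$ coordinates. Let $e$ be the last basis vector, which holds the label. With $\tilde J=J_0+ew^\top$, the $i$-th example is the token $\tilde Jx_i$.

A *descriptor* is any measurable function $\Phi=\Phi(\Lambda)\in\mathbb R^{d_E\times m}$ with $m\ge1$. The prefix embedding is

$$E=\begin{pmatrix}\sqrt n\,\Phi&\tilde Jx_1&\cdots&\tilde Jx_n&J_0x_{\rm query}\end{pmatrix}.$$

The factor $\sqrt n$ keeps the prefix from being averaged away. We also allow one column of $\Phi$ to be *duplicated*, that is, added to every example token instead of being placed in front. The query token is then $J_0x_{\rm query}+\psi$, where $\psi$ is either that column or zero. The main embedding of Huang & Ge (2025) is the duplicated one with $m=1$. All our results hold for both embeddings.

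### 2.2 Model Details

**Model architecture.** Head $h$ of layer $l$ has a projection-value matrix $P_{l,h}$ and a key-query matrix $Q_{l,h}$. The layer computes

$$E\mapsto E+\frac1n\sum_{h=1}^HP_{l,h}\,EME^\top Q_{l,h}\,E,$$

where $M=\operatorname{diag}(1,\dots,1,0)$ masks the query. The prediction is the bottom-right entry after $L$ layers.

**Large-sample limit.** As in Theorem 3.1 of Huang & Ge (2025), we let $n\to\infty$. The inputs are centered, so $EME^\top/n$ has the same limit $G_0$ under both embeddings. The forward pass becomes

$$G_0=\tilde J\Lambda\tilde J^\top+\Phi\Phi^\top,\qquad T_l=I+\sum_hP_{l,h}G_{l-1}Q_{l,h},\qquad G_l=T_lG_{l-1}T_l^\top,\tag{2}$$

$$\hat y_{\rm query}=e^\top T_L\cdots T_1(J_0x_{\rm query}+\psi)=:\hat w^\top x_{\rm query}+\hat y_0.$$

**Loss.** A *model* is a choice of width, weights and descriptor for given $d,L,H,m$. Its loss is

$$\mathcal L=\frac1d\,\mathbb E\big[(\hat y_{\rm query}-w^\top x_{\rm query})^2\big]\ \ge\ \frac1d\,\mathbb E\big[(\hat w-w)^\top\Lambda(\hat w-w)\big].\tag{3}$$

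For fixed $\Lambda$, the matrix $T_l$ has degree at most $2\cdot3^{l-1}$ in $w$, so $\hat w$ has degree less than $3^L$. By the Hermite expansion, every vector-valued polynomial $f$ of degree at most $3^L$ satisfies

$$\mathbb E_w\|\partial f/\partial w\|_F^2\le3^L\,\mathbb E_w\|f\|^2.\tag{4}$$

### 2.3 Polynomial Preconditioning Without a Descriptor

The examples alone give access to polynomials in $\Lambda$ of degree $D$. With many heads this is known (see Gai et al., 2026). We need a version with one head, which we prove in Appendix A.1.

**Lemma 2.1.** *Let $p$ be a real polynomial of degree exactly $D$ with $p(0)=0$. Some $L$-layer model with one head and $\Phi=0$ predicts $w^\top p(\Lambda)x_{\rm query}$.*

## 3 WARM UP: REACHING ZERO LOSS

We begin with the question of when a descriptor can remove the loss entirely.

### 3.1 Main results

**Theorem 3.1** (Main result, zero loss). *Let $L\ge2$ and $H,m\ge1$.*

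1. *If $d\le mH(H+1)^{L-1}$, some model satisfies $\hat y_{\rm query}=w^\top x_{\rm query}$ for every positive definite $\Lambda$ and all $w,x_{\rm query}$.*
2. *Suppose that $\Lambda$ is diagonal and its diagonal has a density on $(0,\infty)^d$. If $d>2m(6H+3)^L$, the infimum of $\mathcal L$ over all models is positive.*

For tasks as in part 2, let $H^*$ be the least number of heads for which the infimum is zero. Since $6H+3\le9H$ and $9\sqrt2<13$, the theorem gives

$$\frac1{13}\Big(\frac dm\Big)^{1/L}\le H^*\le\Big\lceil\Big(\frac dm\Big)^{1/L}\Big\rceil .$$

With one descriptor token, two layers therefore need $\Theta(\sqrt d)$ heads. With one token and one head, the required depth lies between $\log_9(d/2)$ and $\lceil\log_2d\rceil+1$ for $d\ge2$. The same architecture uses a mean descriptor in a single layer.

**Examples as scratch space.** An attention head sees the prompt only through its Gram matrix. There the descriptor has rank at most $m$, however wide it is. The examples, however, supply $d$ linearly independent patterns across tokens, one for each input coordinate. If descriptor content has been attached to $\rho$ patterns, each head can attach further content to $\rho$ new ones. So every layer multiplies $\rho$ by $H+1$, and the last layer applies $H\rho$ rows of a preconditioner.

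**Lemma 3.2.** *Let $L\ge2$. Let $A(\Lambda)$ be any measurable $d\times d$ matrix function that vanishes outside its first $mH(H+1)^{L-1}$ rows. Some model predicts $w^\top\Lambda A(\Lambda)x_{\rm query}$.*

Taking $A=\Lambda^{-1}$ proves part 1.

### 3.2 Proof sketch for Theorem 3.1

One might expect a descriptor to change the predictor only by a matrix of low rank. This is false. Suppose that $\Lambda=\lambda I$ and the descriptor holds $1/\lambda$. One head can write $\Lambda w$ next to the descriptor. A head in the second layer can use this vector as its key and $1/\lambda$ as its value, and it outputs $w^\top x_{\rm query}$ in any dimension. The next lemma shows that such scalar multiplications are the only other effect.

**Lemma 3.3** (Effect of a descriptor). *Fix the weights. There are matrix polynomials $F_1,\dots,F_N$ of degree less than $D$ such that, for all $\Lambda$, $\Phi$ and $w$,*

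$$\frac{\partial\hat w}{\partial w}=Y\Lambda,\qquad\operatorname{rank}\Big(Y-\sum_{j=1}^Nc_jF_j(\Lambda)\Big)\le R\tag{5}$$

*for some matrix $Y$ and real numbers $c_j$ depending on $(\Lambda,\Phi,w)$.*

We think of $Y$ as the preconditioner implemented by the network. Small loss forces $Y\approx\Lambda^{-1}$, so we need to show that the inverse is not of this form.

**Lemma 3.4** (Rigidity of the inverse). *Let $\mathcal K\subset(0,\infty)^d$ be a compact box, let $v>0$, and write $\Lambda=\operatorname{diag}(\lambda)$. Suppose that for every $\delta\in(0,1)$ there are matrix polynomials $F_1,\dots,F_N$ of degree less than $D$ such that the system*

$$\|\Xi\|_F\le\delta,\qquad\operatorname{rank}\Big(\Lambda^{-1}+\Xi-\sum_jc_jF_j(\Lambda)\Big)\le R\tag{6}$$

*has a solution $(c,\Xi)$ for a set of $\lambda\in\mathcal K$ of volume at least $v$. Then $d\le ND+(D+1)R$.*

The difficulty is that the $c_j$ may be arbitrary functions of $\lambda$. We move $\lambda$ in a complex direction along which all of them are constant to order $D$. This imposes only $ND$ equations, so the direction can be chosen to move at least $d-ND$ of the variances. The $D$-th derivative along it kills the polynomials and has rank at most $(D+1)R$ on the low-rank term. On $\Lambda^{-1}$ it has rank at least $d-ND$. The full proofs are in Appendices A.2 and A.3.

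## 4 OPTIMAL LOSS BELOW THE THRESHOLD

Theorem 3.1 leaves open whether a small Transformer can obtain most of the benefit of a descriptor. We show that it cannot. Fix $L\ge2$ and consider two task distributions, each with a spectral law $\nu$ and a parameter $\sigma^2$.

- **(V) Independent variances.** $\Lambda$ is diagonal with i.i.d. entries of law $\nu=1+\operatorname{Binomial}(k,\frac12)$, for a fixed $k\ge D$. Set $\sigma^2=1$.
- **(G) Gaussian ensemble.** $\Lambda=I+W/4$, conditioned on $\|W\|\le3$. Here $W$ is a GOE matrix: it is symmetric, and its upper entries are independent centered Gaussians of variance $1/d$ off the diagonal and $2/d$ on it. Let $\nu$ be the semicircle law on $[\frac12,\frac32]$, and set $\sigma^2=1/d$.

The baseline is the loss of the best polynomial predictor,

$$\varepsilon=\min_{\deg p\le D,\ p(0)=0}\int\lambda\,(1-p(\lambda))^2\,d\nu(\lambda).\tag{7}$$

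This is a positive number that does not depend on $d$. Let $\mathcal L^*$ be the infimum of the loss over models of any width in which all $P_{l,h}$, $Q_{l,h}$ and $\Phi(\Lambda)$ have operator norm at most $B$.

**Theorem 4.1** (Main theorem, value of a descriptor). *There is a constant $C$, depending only on $L$ and $k$, such that for all $d\ge2$, $H,m\ge1$ and $B\ge d^C$,*

$$\frac1C\min\Big\{1,\frac{m(H-1)H^{L-1}}d\Big\}-\zeta_d\ \le\ \varepsilon-\mathcal L^*\ \le\ C\,\frac{H^L(m+\sigma^2\log B)}d+\zeta_d.\tag{8}$$

*A model with one head and no descriptor has loss at most $\varepsilon+\zeta_d$. Under (V), $\zeta_d=0$. Under (G), $\zeta_d$ depends only on $L$ and $d$, and tends to zero as $d\to\infty$.*

Under (G) with $H\ge2$ and $d^C\le B\le e^d$, the two sides match:

$$\varepsilon-\mathcal L^*=\Theta\big(\min\{1,mH^L/d\}\big)+o(1).$$

In particular, if $mH^L=o(d)$, then the best descriptor and all the extra heads together are asymptotically worth nothing. Under (V) with polynomial $B$, the two sides match for $H\ge2$ and $m\ge\log d$. For smaller $m$ they differ by at most a factor of order $\log d$.

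**Reduction to a correlation bound.** Let $p$ attain (7), and put $r=1-p$ and $q(\lambda)=\lambda^2r(\lambda)$. The normal equations say that $q$ is orthogonal in $L^2(\nu)$ to all polynomials of degree less than $D$. Gaussian integration by parts shows that a model can beat $\varepsilon$ only if the change in its preconditioner correlates with $q(\Lambda)$.

**Removing the polynomials.** First fix the coefficients $c_j$. Write $\Lambda$ as a sum of $D$ independent pieces and draw each piece twice. This gives a box of $2^D$ tasks. The alternating sum over the box kills every polynomial of degree less than $D$, so by (5) it turns $Y$ into a matrix of rank at most $2^DR$. If $Y$ correlated with $q(\Lambda)$ on a set of tasks, that set would contain many boxes, and they would violate a concentration inequality. Hence the set is exponentially small.

**Letting the descriptor choose the coefficients.** The probability bound is strong enough for a union bound over a net of coefficient vectors. This step is the only essential use of $B$. The details are in Appendix A.4.

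## 5 CONCLUSIONS

Two descriptors of equal length can differ greatly in how hard they are to use. The mean changes the second moment of the inputs by a matrix of rank one, and one head removes it. The variances change it by a matrix of rank $d$, and using them requires $mH^L$ to reach $d$, up to a constant factor per layer. Below that point the benefit is proportional to $mH^L/d$.

Our results concern the expressive power of linear attention with infinitely many examples. They do not cover training, softmax attention or MLP layers. Two quantitative questions remain open. One is the exact growth rate per layer, which lies between $H+1$ and $6H+3$. The other is whether the term $\log B$ in Theorem 4.1 can be removed.

## REFERENCES

K. Ahn, X. Cheng, H. Daneshmand, and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.

G. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

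L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 45(2), 1992.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

X. Chang et al. Provable benefits of task-specific prompts for in-context learning. *AISTATS*, 2025.

Y. Dong, J. Jiang, Z. Zhu, and X. Ning. Understanding task vectors in in-context learning: Emergence, functionality, and limitations. arXiv:2506.09048, 2025.

N. Elhage et al. A mathematical framework for Transformer circuits. *Transformer Circuits Thread*, 2021.

K. Gai, X. Li, and S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.

S. Garg, D. Tsipras, P. Liang, and G. Valiant. What can Transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.

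K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, and S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

W. T. Gowers. A new proof of Szemerédi's theorem. *GAFA*, 11(3), 2001.

R. Huang and R. Ge. Task descriptors help Transformers learn linear models in-context. *ICLR*, 2025.

M. Meyer et al. Memory limitations of prompt tuning in Transformers. arXiv:2509.00421, 2025.

B. Nguyen, B. Jiang, and L. Kong. Is a description worth a thousand demonstrations? Specificity and reliability of task descriptions in in-context learning. arXiv:2611.25560, 2026.

A. Petrov, P. Torr, and A. Bibi. When do prompting and prefix-tuning work? A theory of capabilities and limitations. *ICLR*, 2024.

R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.

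L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

J. Von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

S. Winograd. On the number of multiplications necessary to compute certain functions. *Comm. Pure Appl. Math.*, 23(2), 1970.

R. Zhang, S. Frei, and P. Bartlett. Trained Transformers learn linear models in-context. *JMLR*, 25(49), 2024.

## A OMITTED PROOFS

Section A.1 gives the two constructions, and Section A.2 proves the structural lemma. Sections A.3 and A.4 prove the two theorems.

### A.1 Proofs of Lemma 3.2 and Lemma 2.1

Put $Z_0=(\Phi\ \ \tilde J)$, $\Omega=\operatorname{diag}(I_m,\Lambda)$ and $Z_l=T_lZ_{l-1}$. Then $G_l=Z_l\Omega Z_l^\top$.

A *feature* at layer $l$ is a matrix $SZ_l$, where $S$ does not depend on the task. Its *query entry* is $S$ times the current query token. Features can be stacked, added, and multiplied on the left by constant matrices. Our descriptors vanish on the input and label coordinates, so $X=(0\ \ I_d)$ and $y=(0\ \ w^\top)$ are features at layer $0$.

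Let $V=S_VZ_{l-1}$, $K=S_KZ_{l-1}$ and $U=S_UZ_{l-1}$ be features, where $K$ and $U$ have equally many rows. Let $S_O$ select coordinates that have not been used yet. The head with $P=S_O^\top S_V$ and $Q=S_K^\top S_U$ leaves all earlier features intact and creates the feature

$$V\Omega K^\top U.\tag{9}$$

Its query entry is $V\Omega K^\top$ times the query entry of $U$. We call $(V,K,U)$ the value, key and query of the head. In the last layer we take $S_O=e^\top$, so that this query entry is added to the prediction.

*Proof of Lemma 3.2.* Reserve $m$ rows of $\Phi$ for $I_m$. Together with $X$, they make every constant matrix with $m+d$ columns a feature. Let $\rho_l=\min\{m(H+1)^l,m+d\}$.

**Step 1: spread the descriptor.** We claim that any matrix function $\Upsilon(\Lambda)$ with $m+d$ columns, of which only the first $\rho_l$ are nonzero, can be made a feature at layer $l$.

For $l=0$, we write $\Upsilon$ into new rows of $\Phi$. For $l\ge1$, put $\rho=\rho_{l-1}$. For $0\le h\le H$, let $\Pi_h\in\mathbb R^{\rho\times(m+d)}$ select the coordinates $h\rho+1,\dots,(h+1)\rho$, with zero rows for indices beyond $m+d$. The matrix $\Omega_\rho=\Pi_0\Omega\Pi_0^\top$ is positive definite.

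Write $\Upsilon=\sum_{h=0}^H\Upsilon_h\Pi_h$. Apply the induction hypothesis to the stack of $\Upsilon_0\Pi_0,\dots,\Upsilon_H\Pi_0$ and $\Omega_\rho^{-1}\Pi_0$. For $1\le h\le H$, give head $h$ the triple $(\Upsilon_h\Pi_0,\ \Omega_\rho^{-1}\Pi_0,\ \Pi_h)$. By (9) it creates $\Upsilon_h\Pi_h$. The sum of these features and $\Upsilon_0\Pi_0$ is $\Upsilon$, which proves the claim.

**Step 2: prepare the keys and values.** From now on let $\rho=\rho_{L-1}$, let $\Pi$ select the first $\rho$ coordinates, and let $\Omega_\rho=\Pi\Omega\Pi^\top$. For $1\le h\le H$, let $E_h\in\mathbb R^{d\times\rho}$ have as columns the basis vectors with indices $(h-1)\rho+1,\dots,h\rho$, with zero columns for indices beyond $d$. By Step 1, the keys $A^\top E_h\Omega_\rho^{-1}\Pi$ can all be made features at layer $L-1$.

The values require no additional heads. In the first layer, head $h$ has a triple $(V,K,U)$ in which $V$ and $K$ vanish outside the first $m$ columns. Append the rows $y$, $X$ and $E_h\Pi$ to $V$, $K$ and $U$ respectively. Since

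$$\begin{pmatrix}V\\y\end{pmatrix}\Omega\begin{pmatrix}K\\X\end{pmatrix}^{\!\top}=\begin{pmatrix}V\Omega K^\top&0\\0&w^\top\Lambda\end{pmatrix},$$

the head creates its previous output and also $w^\top\Lambda E_h\Pi$.

**Step 3: read out.** Give head $h$ of the last layer the triple $(w^\top\Lambda E_h\Pi,\ A^\top E_h\Omega_\rho^{-1}\Pi,\ X)$. It adds $w^\top\Lambda E_hE_h^\top Ax_{\rm query}$ to the prediction. The matrix $\sum_hE_hE_h^\top$ projects onto the first $\min\{d,H\rho\}$ coordinates, and these include all nonzero rows of $A$. □

For later use, suppose that $L$ is fixed, $m,H\le d$, and $\|A\|$ and $\|\Lambda^{-1}\|$ are bounded. Then this model has width $d^{O(1)}$, and its descriptor and selection matrices have bounded entries. So all its norms are $d^{O(1)}$.

*Proof of Lemma 2.1.* Let $D_l=(3^l-1)/2$ and $v_L=p$. A real polynomial of degree $3j$ has a real factor of degree $j$, because its irreducible factors have degree at most two and $3j\equiv j \pmod 2$. Since $D_l-1=3D_{l-1}$, we can recursively write

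$$v_l(\lambda)=v_l(0)+\lambda\,s_l(\lambda)\,v_{l-1}(\lambda),\qquad\deg s_l=3^{l-1}-1,\quad\deg v_{l-1}=D_{l-1}.$$

Let $\mathcal V_0$ be the space of constants, and let $\mathcal V_l=\mathcal V_{l-1}+\lambda s_l\mathcal V_{l-1}$. Then $v_l\in\mathcal V_l$. The space $\mathcal V_l$ contains a polynomial of each degree below $3^l$ whose ternary digits are all $0$ or $1$. Every integer in $[0,3^l)$ is a sum of two such degrees, so products of two elements of $\mathcal V_l$ span all polynomials of degree below $3^l$. In particular, $s_l=\sum_if_ig_i$ for some $f_i,g_i\in\mathcal V_{l-1}$.

We omit the $m$ zero columns. Suppose that at layer $l-1$ we have, for all $v\in\mathcal V_{l-1}$, the features $w^\top v(\Lambda)$ and $v(\Lambda)$, the latter with query entry $v(\Lambda)x_{\rm query}$. This holds at layer $0$. Take as value the stack of these features over a basis of $\mathcal V_{l-1}$. Take as key the stack of the $f_i(\Lambda)$, and as query the stack of the $g_i(\Lambda)$. By (9), the head multiplies each value on the right by $\Lambda s_l(\Lambda)$, so the hypothesis holds at layer $l$.

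In the last layer we use only the value $w^\top v_{L-1}(\Lambda)$. Since $p(0)=0$, the prediction is $w^\top p(\Lambda)x_{\rm query}$. The norms of the weights depend only on $p$. □

### A.2 Proof of Lemma 3.3

A bar denotes the value of a quantity at $w=0$ and $\Phi=0$. Barred quantities are polynomials in $\Lambda$ that depend only on the weights. By (2), $\deg\bar G_l\le3^l$ and $\deg\bar T_l\le3^{l-1}$.

**Step 1: differentiate the Gram matrix.** Fix $u\in\mathbb R^d$, put $b=\Lambda u$, and let a dot denote the derivative in $w$ along $u$. For $A\in\mathbb R^{d_E\times d}$ and $\alpha\in\mathbb R^{d_E}$, write

$$[A,\alpha]=Ab\alpha^\top+\alpha b^\top A^\top.$$

Then $\dot G_0=[\tilde J,e]$. Within layer $l$, abbreviate $T=T_l$, $G=G_{l-1}$, $P_h=P_{l,h}$ and $Q_h=Q_{l,h}$, and put $\Theta_h=TGQ_h^\top$. We have

$$\dot T=\sum_hP_h\dot GQ_h,\qquad\dot G_l=T\dot GT^\top+\dot TGT^\top+TG\dot T^\top.$$

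So each term $[A,\alpha]$ of $\dot G_{l-1}$ contributes to $\dot G_l$ the terms

$$[TA,T\alpha]+\sum_h[P_hA,\Theta_h\alpha]+\sum_h[\Theta_hA,P_h\alpha].\tag{10}$$

This defines a list $\mathcal I_l$ of $(2H+1)^l$ pairs, independent of $u$, with $\dot G_l=\sum_{(A,\alpha)\in\mathcal I_l}[A,\alpha]$. Layer $l$ raises the degree of $\bar A$ by at most $2\cdot3^{l-1}$, so $\deg\bar A\le3^l-1$ on $\mathcal I_l$.

**Step 2: confine the perturbation to a small subspace.** Let $\mathcal U_0$ be spanned by $e$, $J_0\Lambda w$ and the columns of $\Phi$. Define

$$\mathcal U_l=\bar T\,\mathcal U_{l-1}+\sum_hP_h\,\mathcal U_{l-1}+\sum_h\bar\Theta_h\,\mathcal U_{l-1}.$$

Then $\dim\mathcal U_l\le(m+2)(2H+1)^l$. We claim that $\mathcal U_l$ contains the columns of $G_l-\bar G_l$, and those of $A-\bar A$ for every pair in $\mathcal I_l$.

For $l=0$ this follows from (2). Assume it for $l-1$. Then the following matrices have their columns in $\mathcal U_l$:

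$$\begin{aligned}
T-\bar T&=\textstyle\sum_hP_h(G-\bar G)Q_h,\\
\Theta_h-\bar\Theta_h&=(T-\bar T)GQ_h^\top+\bar T(G-\bar G)Q_h^\top,\\
G_l-\bar G_l&=(T-\bar T)GT^\top+\bar T(G-\bar G)T^\top+\textstyle\sum_h\bar\Theta_h(G-\bar G)P_h^\top.
\end{aligned}$$

By (10), each matrix in $\mathcal I_l$ has the form $SA$, with $S\in\{T,P_h,\Theta_h\}$ and $A$ from $\mathcal I_{l-1}$. The identity $SA-\bar S\bar A=(S-\bar S)A+\bar S(A-\bar A)$ completes the induction.

**Step 3: differentiate the prediction.** Put $J_l=T_l\cdots T_1J_0$ and $z_l^\top=e^\top T_L\cdots T_{l+1}$. Since $\hat w=J_L^\top e$, its derivative along $u$ is $\sum_lJ_{l-1}^\top\dot T_l^\top z_l$. By Step 1 this equals $Yb$, where

$$Y=\sum_{l=1}^L\sum_{h=1}^H\sum_{(A,\alpha)\in\mathcal I_{l-1}}\Big((z_l^\top P_{l,h}\alpha)\,J_{l-1}^\top Q_{l,h}^\top A+(J_{l-1}^\top Q_{l,h}^\top\alpha)(z_l^\top P_{l,h}A)\Big).$$

There are $\sum_lH(2H+1)^{l-1}=N$ summands, and the second term of each has rank at most one. For the $j$-th summand, set

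$$c_j=z_l^\top P_{l,h}\alpha,\qquad F_j=\bar J_{l-1}^\top Q_{l,h}^\top\bar A.\tag{11}$$

Then $\deg F_j\le\frac12(3^{L-1}-1)+(3^{L-1}-1)=D-1$.

Let $\mathcal W=\sum_{l,h}J_{l-1}^\top Q_{l,h}^\top\,\mathcal U_{l-1}$. This space has dimension at most $(m+2)N$. We have

$$J_{l-1}^\top Q_{l,h}^\top A-F_j=J_{l-1}^\top Q_{l,h}^\top(A-\bar A)+(J_{l-1}-\bar J_{l-1})^\top Q_{l,h}^\top\bar A.$$

The first term has its columns in $\mathcal W$ by Step 2. So does the second, by induction on $i$ in the identity

$$(J_i-\bar J_i)^\top=\sum_hJ_{i-1}^\top Q_{i,h}^\top(G_{i-1}-\bar G_{i-1})P_{i,h}^\top+(J_{i-1}-\bar J_{i-1})^\top\bar T_i^\top.$$

Hence $Y-\sum_jc_jF_j$ has rank at most $(m+2)N+N=R$. □

### A.3 Proof for Theorem 3.1

We use three standard facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998).

1. Sets defined by first-order formulas from semialgebraic data are semialgebraic. Every semialgebraic family of nonempty sets has a semialgebraic selection.
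2. A semialgebraic function on a subset of $\mathbb R^d$ is analytic on an open set that has full measure in its domain.
3. In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

*Proof of Lemma 3.4.* We may assume that $ND<d$. The system (6) is semialgebraic in $\lambda,\delta,c,\Xi$ and the coefficients of the $F_j$. By fact 1, we can select a solution $(c,\Xi)$, wherever one exists, as one semialgebraic function of the other variables. Now fix $\delta$ and the corresponding $F_j$, and view $c$ and $\Xi$ as functions of $\lambda$. The constants below do not depend on $\delta$ or the $F_j$.

**Step 1: the error has small derivatives somewhere.** Let $\mathcal O$ be the open set of points near which $\Xi$ is defined and of class $C^D$. By fact 2, it has volume at least $v$. Put $\tau_j=\delta^{2^{-j}}$. For a partial derivative $f$ of order $j<D$ of an entry of $\Xi$, and a coordinate $i$, consider the set

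$$\{\lambda\in\mathcal O:\ |f|\le\tau_j,\ |\partial_if|>\tau_{j+1}\}.$$

By facts 1 and 3, it meets every line parallel to the $i$-th axis in $O(1)$ intervals. On each interval $f$ is monotone, so the interval has length at most $2\tau_j/\tau_{j+1}=2\tau_{j+1}$. By Fubini's theorem, the union of all these sets has volume $O(\tau_D)$.

Outside the union, induction on $j$ shows that all derivatives of order $j\le D$ are at most $\tau_j$ in absolute value. So for small $\delta$ there is a point $\lambda$ near which $c$ and $\Xi$ are analytic, and at which all $D$-th derivatives of $\Xi$ are bounded by $\tau_D$.

**Step 2: freeze the coefficients.** Extend $c$ and $\Xi$ holomorphically near $\lambda$. Let $\mathcal E$ be the matrix whose rank is bounded in (6). Its minors of order $R+1$ vanish at real points, so they vanish on a complex neighborhood.

Let $\mathcal V\subset\mathbb C^d$ consist of the vectors $(f(1),\dots,f(d))$, where $f$ ranges over polynomials of degree at most $ND$. This space has dimension $ND+1$, and each of its nonzero vectors has at least $d-ND$ nonzero entries.

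For $1\le i\le D$ and $1\le j\le N$, the coefficient of $t^i$ in $c_j(\lambda+ta)$ is a homogeneous polynomial of degree $i$ in $a$. These $ND$ polynomials have a common zero $a\in\mathcal V$ with $\|a\|=1$, because $\dim\mathcal V>ND$. Then $c(\lambda+ta)=c(\lambda)+O(t^{D+1})$. Since $\deg F_j<D$, the sum $\sum_jc_jF_j$ has no $t^D$ term along this line.

**Step 3: compare ranks.** By Steps 1 and 2, the coefficient of $t^D$ in $\mathcal E(\lambda+ta)$ is

$$\operatorname{diag}\big((-a_i)^D\lambda_i^{-D-1}\big)+O(\tau_D).$$

This coefficient also equals

$$\lim_{t\to0}\frac1{D!\,t^D}\sum_{i=0}^D(-1)^{D-i}\binom Di\,\mathcal E(\lambda+ita),$$

where $i$ is an integer index. Matrices of bounded rank form a closed set, so the coefficient has rank at most $(D+1)R$.

Let $\delta\to0$ along a sequence for which $(\lambda,a)$ converges. The limiting diagonal matrix has rank at most $(D+1)R$. It also has rank at least $d-ND$, because the limit of $a$ is a unit vector in $\mathcal V$. □

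*Proof of Theorem 3.1.* Part 1 follows from Lemma 3.2. For part 2, suppose that the infimum is zero. Choose a compact box $\mathcal K\subset(0,\infty)^d$ of probability $\beta>0$. By (3), (4) and (5),

$$\mathbb E\big[\mathbf 1_{\mathcal K}\,\|Y-\Lambda^{-1}\|_F^2\big]\le C'\mathcal L,$$

where $C'$ depends only on $\mathcal K$, $d$ and $L$.

By Markov's inequality and Lemma 3.3, for each $\delta$ some model makes (6) solvable on a subset of $\mathcal K$ of probability at least $\beta/2$. The law of $\lambda$ has a density, so the volumes of these subsets are bounded below by some $v>0$. Lemma 3.4 now gives

$$d\le ND+(D+1)R\le(m+4)(D+1)N\le5m\cdot\tfrac23\,3^L\cdot\tfrac12(2H+1)^L<2m(6H+3)^L.$$

This contradicts the hypothesis. □

### A.4 Proof of Theorem 4.1

In this section $C$ denotes constants that depend only on $L$ and $k$, and may change from line to line. Under both distributions, the spectrum of $\Lambda$ lies in a fixed interval $[\kappa_0,\kappa_1]\subset(0,\infty)$.

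Recall $p$, $r$ and $q$ from Section 4. The law $\nu$ has more than $D$ support points and $r(0)=1$, so $\varepsilon>0$. Also $\deg p=D$, since otherwise $q$ would be orthogonal to $r$ and $\int\lambda^2r^2\,d\nu$ would vanish.

By Lemma 2.1, a model with one head and no descriptor has loss

$$\varepsilon_d:=\tfrac1d\,\mathbb E\operatorname{tr}\big(\Lambda r(\Lambda)^2\big).$$

Under (V), $\varepsilon_d=\varepsilon$. Under (G), $\varepsilon_d\to\varepsilon$ by Wigner's theorem and the fact that $\mathbb P(\|W\|>3)\to0$ (Anderson et al., 2010, Section 2.1).

#### A.4.1 Boxes of tasks

In this subsection we drop the conditioning in (G). Then $\Lambda$ has the law of a sum $X_1+\dots+X_D$ of independent matrices.

- Under (V), the $X_s$ are diagonal with independent entries. These are $\operatorname{Bernoulli}(\frac12)$ for $s<D$, and $1+\operatorname{Binomial}(k-D+1,\frac12)$ for $s=D$.
- Under (G), $X_s=I/D+W_s/(4\sqrt D)$ for independent GOE matrices $W_s$.

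Draw two independent copies $X_s^0,X_s^1$ of each summand. For $\omega\in\{0,1\}^D$ and a function $f$ of $\Lambda$, put

$$\Lambda_\omega=\sum_sX_s^{\omega_s},\qquad\Delta f=\sum_\omega(-1)^{|\omega|}f(\Lambda_\omega).$$

We write $\Lambda_0$ for the corner $\omega=0$. If $F$ is a matrix polynomial of degree less than $D$, every monomial of $F(X_1+\dots+X_D)$ omits some $X_s$. Therefore $\Delta F=0$.

The first lemma represents $q(\Lambda)$ as the conditional mean of an alternating sum.

**Lemma A.1.** *There is a bounded scalar function $g$, independent of $d$, such that $\Gamma=\Delta g$ and $\Psi(\Lambda_0)=\mathbb E[\Gamma\mid\Lambda_0]$ have the following properties.*

1. *Under (V), $\Psi=q$. Under (G), $\Psi$ is continuous and $\mathbb E\|\Psi(\Lambda)-q(\Lambda)\|_F^2=o(d)$.*
2. *For every matrix $Y$, $\ \mathbb E\big[\exp\langle\Psi(\Lambda_0)-\Gamma,Y\rangle\mid\Lambda_0\big]\le\exp(C\sigma^2\|Y\|_F^2)$.*

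*Proof.* **Case (V).** The coordinates are independent, so for property 1 it suffices to take $d=1$. Define $\mathcal Tg=\mathbb E[\Delta g\mid\Lambda_0]$ on the finite-dimensional space $L^2(\nu)$. Swapping $X_s^0$ and $X_s^1$ preserves the law of the box and changes the sign of $\Delta g$. Averaging over all such swaps gives

$$\int f\,\mathcal Tg\,d\nu=2^{-D}\,\mathbb E[\Delta f\,\Delta g].$$

So $\mathcal T$ is self-adjoint, and $\mathcal Tg=0$ implies $\Delta g=0$ almost surely.

For each $t\in\{1,\dots,k+1-D\}$, the box with corners $\Lambda_\omega=t+|\omega|$ has positive probability. Hence every function in the kernel of $\mathcal T$ has vanishing $D$-th differences, and is a polynomial of degree less than $D$. The function $q$ is orthogonal to these polynomials, so $q=\mathcal Tg$ for some $g$.

For general $d$, given $\Lambda_0$, the matrix $\Gamma$ is diagonal with independent entries bounded by $2^D\|g\|_\infty$. Hoeffding's lemma gives property 2.

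**Case (G).** Let $U_0=1$, $U_1(t)=t$ and $U_{j+1}=tU_j-U_{j-1}$. These polynomials are orthonormal for the semicircle law on $[-2,2]$. If $W'=\rho W+\sqrt{1-\rho^2}\,W''$ for independent GOE matrices $W,W''$, then

$$\tfrac1d\,\mathbb E\operatorname{tr}\big(U_j(W)U_j(W')\big)\to\rho^j.\tag{12}$$

To see this, recall that the expected normalized traces of polynomials in independent GOE matrices converge to those of free semicircular variables (Anderson et al., 2010, Theorem 5.4.2). On the full Fock space, the variable attached to a unit vector $f$ is the sum $s(f)$ of its creation and annihilation operators. By the recursion, $U_j(s(f))$ maps the vacuum to $f^{\otimes j}$. So the limit is $\langle f,f'\rangle^j=\rho^j$.

Write $\Lambda_\omega=I+W_\omega/4$ and $\rho=1-|\omega|/D$. Given $W_0$, the matrix $W_\omega$ has the law of $\rho W_0+\sqrt{1-\rho^2}\,W''$. Two conditionally independent copies of it are GOE matrices with correlation $\rho^2$. Expanding the square and applying (12) to each term gives

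$$\tfrac1d\,\mathbb E\big\|\mathbb E[U_j(W_\omega)\mid W_0]-\rho^jU_j(W_0)\big\|_F^2\to\rho^{2j}-2\rho^{2j}+\rho^{2j}=0.$$

Summing over the box replaces $\rho^j$ by

$$\theta_j=\sum_{i=0}^D(-1)^i\binom Di\Big(1-\frac iD\Big)^j.$$

This is the probability that a uniformly random map from $j$ points to $D$ points is onto. It is positive for $j\ge D$.

By orthogonality, $q(\lambda)=\sum_{j=D}^{D+2}q_jU_j(4\lambda-4)$. So the polynomial $g_0(\lambda)=\sum_jq_j\theta_j^{-1}U_j(4\lambda-4)$ satisfies the estimate in property 1.

Let $g$ be the continuous function that equals $g_0$ on $[\frac14,\frac74]$ and is constant on each side of this interval. Then $g(\Lambda)=g_0(\Lambda)$ unless $\|W\|>3$, and $\mathbb E\|g(\Lambda)-g_0(\Lambda)\|_F^4=O(d^2)$. By Cauchy–Schwarz, $\mathbb E\|g(\Lambda)-g_0(\Lambda)\|_F^2=o(d)$. So $g$ also satisfies the estimate.

The function $g$ is Lipschitz, hence Lipschitz in Frobenius norm on symmetric matrices. This makes $\Psi$ continuous. It also shows that, given $\Lambda_0$, each $\langle g(\Lambda_\omega),Y\rangle$ is a $C\|Y\|_F/\sqrt d$-Lipschitz function of standard Gaussians. Gaussian concentration and Hölder's inequality over the $2^D$ corners give property 2. □

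The second lemma shows that a fixed polynomial plus a low-rank matrix almost never correlates with $\Psi$. The polynomial may have arbitrarily large coefficients.

**Lemma A.2.** *Let $F$ be a matrix polynomial of degree less than $D$, let $t>0$, and put $C_0=2^{3D/2}\|g\|_\infty$. Let $\mathcal A_F$ be the set of $\Lambda$ for which some $Y$ satisfies*

$$\|Y\|_F\le1,\qquad\operatorname{rank}(Y-F(\Lambda))\le R,\qquad\langle\Psi(\Lambda),Y\rangle\ge C_0\sqrt R+t.$$

*Then $\mathbb P(\mathcal A_F)\le\exp(-t^2/(C\sigma^2))$.*

*Proof.* The conditions are closed and $Y$ ranges over a compact set. So we can choose a measurable witness $Y(\Lambda)$ on $\mathcal A_F$, and we set $Y(\Lambda)=0$ elsewhere.

Let $\mathcal B$ be the event that all $2^D$ corners lie in $\mathcal A_F$. Introduce the second copies of the summands one at a time. By Cauchy–Schwarz, each step turns a probability $\beta$ into one that is at least $\beta^2$. Hence

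$$\mathbb P(\mathcal B)\ge\mathbb P(\mathcal A_F)^{2^D}.\tag{13}$$

We may assume that this is positive.

On $\mathcal B$, the matrix $\Delta Y=\Delta(Y-F)$ has rank at most $2^DR$ and Frobenius norm at most $2^D$. Its nuclear norm is therefore at most $2^{3D/2}\sqrt R$. Also $\|\Gamma\|\le2^D\|g\|_\infty$. The swaps $X_s^0\leftrightarrow X_s^1$ preserve $\mathcal B$ and change the sign of $\Gamma$, so

$$\mathbb E[\langle\Gamma,Y(\Lambda_0)\rangle\mid\mathcal B]=2^{-D}\,\mathbb E[\langle\Gamma,\Delta Y\rangle\mid\mathcal B]\le C_0\sqrt R.$$

Thus $\xi=\langle\Psi(\Lambda_0)-\Gamma,Y(\Lambda_0)\rangle$ satisfies $\mathbb E[\xi\mid\mathcal B]\ge t$. For every $\gamma>0$, Jensen's inequality and Lemma A.1 give

$$\mathbb P(\mathcal B)\,e^{\gamma t}\le\mathbb Ee^{\gamma\xi}\le e^{C\sigma^2\gamma^2}.$$

Optimizing over $\gamma$ and using (13) proves the lemma. □

#### A.4.2 No descriptor gains more

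We prove the right inequality of (8). It is trivial if $H>d$, so assume $H\le d$. Under (G), we may also assume that $d$ is large enough that $\mathbb P(\|W\|\le3)\ge\frac12$. The conditioning then increases probabilities and nonnegative expectations by at most a factor of two. Put

$$\eta^2=\frac{H^L(m+\sigma^2\log B)}d\ \ge\ \frac1d.$$

**Step 1: decompose the loss.** Fix a model with norms at most $B$. Put

$$f=\hat w-p(\Lambda)w,\qquad\tilde Y=Y-p(\Lambda)\Lambda^{-1},\qquad s^2=\tfrac1d\,\mathbb E\|\tilde Y\|_F^2.$$

Then $\hat w-w=f-r(\Lambda)w$ and $\partial f/\partial w=\tilde Y\Lambda$. Gaussian integration by parts gives $\mathbb E_w[f^\top\Lambda r(\Lambda)w]=\mathbb E_w\langle q(\Lambda),\tilde Y\rangle$. By (4), $\mathbb E[f^\top\Lambda f]\ge ds^2/C$. Expanding (3), we obtain

$$\mathcal L\ge\varepsilon_d-\frac2d\,\mathbb E\langle q(\Lambda),\tilde Y\rangle+\frac{s^2}C.\tag{14}$$

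**Step 2: take a union bound over the coefficients.** The matrix $\tilde Y$ has the form (5) with one more term, namely $F_{N+1}=p(\Lambda)\Lambda^{-1}$ and $c_{N+1}=-1$. This $F_{N+1}$ is a matrix polynomial of degree $D-1$. Write $F_c=\sum_{j\le N+1}c_jF_j$.

Suppose that $\|w\|\le d$, which fails with probability at most $1/d$. By (2), (10) and (11), all $|c_j|$ and $\|F_j(\Lambda)\|_F$ are then at most $B_1=B^C$. Only operator norms enter this bound, so it does not depend on the width.

Take a grid in $[-B_1,B_1]^{N+1}$ that approximates every coordinate to within $1/(2d(N+1)B_1)$. It can be chosen with at most $\exp(CN\log B)$ points. Apply Lemma A.2 to $F_{c'}$ for each grid point $c'$, with $t=C\sigma\sqrt{N\log B}$ and $C$ large. With probability at least $1-2/d$, the matrix $\Lambda$ lies in none of the sets $\mathcal A_{F_{c'}}$.

Suppose that this event also occurs. Divide $\tilde Y$ by $2(1+\|\tilde Y\|_F)$, and round its coefficients to a grid point $c'$, leaving the low-rank term unchanged. The rounding moves the matrix by at most $1/(2d)$ in Frobenius norm. The resulting matrix $Y'$ satisfies $\|Y'\|_F\le1$ and $\operatorname{rank}(Y'-F_{c'}(\Lambda))\le R$. Therefore $\langle\Psi(\Lambda),Y'\rangle<C_0\sqrt R+t$.

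We have $\|\Psi(\Lambda)\|_F\le C\sqrt d$, $R\le CmH^L$ and $N\le CH^L$. Undoing the rounding and the scaling gives

$$\langle\Psi(\Lambda),\tilde Y\rangle\le C\eta\sqrt d\,\big(1+\|\tilde Y\|_F\big).\tag{15}$$

**Step 3: combine the bounds.** Inequality (15) fails with probability at most $3/d$. By Cauchy–Schwarz, that event contributes at most $C\sqrt d\cdot\sqrt{3/d}\cdot s\sqrt d$ to $\mathbb E\langle\Psi(\Lambda),\tilde Y\rangle$. Since $\eta\ge d^{-1/2}$, we get

$$\tfrac1d\,\mathbb E\langle\Psi(\Lambda),\tilde Y\rangle\le C(\eta^2+\eta s).$$

Let $\gamma_d^2=\frac1d\mathbb E\|\Psi(\Lambda)-q(\Lambda)\|_F^2$. Replacing $\Psi$ by $q$ adds at most $\gamma_ds$ to the right side. Substituting into (14) and minimizing over $s$ gives

$$\mathcal L\ge\varepsilon_d-C\eta^2-C\gamma_d^2.$$

By Lemma A.1, $\gamma_d=0$ under (V) and $\gamma_d\to0$ under (G). This proves the right inequality of (8).

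#### A.4.3 A descriptor that attains the gain

It remains to prove the left inequality of (8). For $H=1$ it follows from $\mathcal L^*\le\varepsilon_d$. Let $H\ge2$ and put $d_0=\min\{d,m(H-1)H^{L-1}\}$. By leaving tokens and heads unused, we may assume that $m\le d$ and $H-1\le d$, without changing $d_0$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto its first $d_0$ coordinates. Use one head per layer for Lemma 2.1. Use the other $H-1$ heads, on separate coordinates, for Lemma 3.2 with

$$A=\kappa_1^{-2}\,\Pi\Lambda r(\Lambda).$$

The two predictions add, and all norms are at most $d^C$.

The error of this model is $-w^\top(I-S)r(\Lambda)x_{\rm query}$, where $S=\kappa_1^{-2}\Lambda\Pi\Lambda$. Since $0\preceq S\preceq I$, we have $(I-S)^2\preceq I-S$. Hence

$$\mathcal L=\frac1d\,\mathbb E\operatorname{tr}\big((I-S)^2\Lambda r(\Lambda)^2\big)\le\varepsilon_d-\frac1{\kappa_1^2d}\,\mathbb E\operatorname{tr}\big(\Pi\Lambda^3r(\Lambda)^2\big)\le\varepsilon_d\Big(1-\frac{\kappa_0^2}{\kappa_1^2}\cdot\frac{d_0}d\Big).$$

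The last step uses that the law of $\Lambda$ is invariant under permutations of the coordinates. This completes the proof of Theorem 4.1. □
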